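\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\rho_{\rm post}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\title[Fisher-Rao Flows as Stein Flows]{When Is the Fisher-Rao Gradient Flow\\ a Stein Gradient Flow?}
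\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fisher-Rao gradient flow of the Kullback-Leibler (KL) divergence converges at an exponential rate that does not depend on the target, but it reweights mass instead of moving it. The Stein gradient flow moves particles through a pairwise interaction given by a kernel. We ask when a kernel can be fixed in advance so that the two flows agree. Our first contribution is a characterization, valid in every dimension. Stein vector fields can match the Fisher-Rao vector field along its trajectory to arbitrary accuracy \emph{if and only if} the law of the log-likelihood ratio is in the Thorin class, that is, a limit of sums and differences of independent gamma variables. The link is Loewner's theorem on matrix monotone functions. Moreover, a Stein flow that follows the Fisher-Rao trajectory must do so at a constant multiple of the Fisher-Rao speed. Our second contribution is an explicit kernel that gives exact agreement when the log-likelihood ratio is a coordinate independent of the others; in one dimension this kernel is unique. Our third contribution is to find all Gaussian exponential families on which a single kernel suffices. In suitable coordinates, each of their components varies in scale alone or in location alone. Hence a kernel that recovers the Fisher-Rao flow on all Gaussians must depend on the current density.
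\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{The Sampling Problem}
Suppose that we can draw from a density $\rho_0$ on $\R^d$ and want to draw from a target $\post$ that is known up to a constant. In Bayesian inference these are the prior and the posterior. A common strategy is to evolve $\rho_0$ by a gradient flow of $\KL[\,\cdot\,\Vert\post]$. The metric that defines the flow decides both its speed and the ease with which it is simulated.

\subsection{Two Gradient Flows}
The Fisher-Rao metric gives
\begin{equation}\label{eq:FR}
\partial_t\rho_t=\rho_t\Bigl(\log\frac{\post}{\rho_t}-\E_{\rho_t}\Bigl[\log\frac{\post}{\rho_t}\Bigr]\Bigr).
\end{equation}
This flow converges exponentially, with an exponent that does not depend on the target. Its direct particle approximation, however, only changes weights. The Stein metric with a positive semidefinite, matrix-valued kernel $K$ gives
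\begin{equation}\label{eq:Stein}
\partial_t\rho_t=-\nabla\cdot\Bigl(\rho_t\int K(\cdot,\theta')\,\nabla\log\frac{\post}{\rho_t}(\theta')\,\rho_t(\theta')\,\dd\theta'\Bigr).
\end{equation}
This is the mean-field limit of Stein variational gradient descent \cite{LW16,Liu17,WTBL}, in which particles move under an explicit pairwise interaction.

Chen, Huang, Huang, Reich and Stuart \cite{CHHRS} study both flows and find one setting in which they meet. On Gaussian densities, the Fisher-Rao dynamics is recovered by the Stein kernel
\begin{equation}\label{eq:adaptive}
\Bigl(1+\tfrac12(\theta-\mu)^TC^{-1}(\theta'-\mu)\Bigr)C,
\end{equation}
where $\mu$ and $C$ are the mean and covariance of the \emph{current} density \cite[Section 5.4]{CHHRS}. This raises the question studied here.
\begin{quote}
For which $\rho_0$ and $\post$ can a \emph{fixed} kernel make \eqref{eq:Stein} reproduce \eqref{eq:FR}?
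\end{quote}
The kernel may be designed with full knowledge of $\rho_0$ and $\post$. It may not depend on time or on $\rho_t$, so the interaction stays pairwise.

\subsection{Our Contributions and Paper Organization}
Write $T=\log(\post/\rho_0)$.
\begin{itemize}
\item In Theorem \ref{thm:main} we show that the mismatch between the two vector fields can be made arbitrarily small exactly when the law of $T$ under $\rho_0$ is in the Thorin class. Neither the dimension nor the geometry of $T$ plays any further role. In Theorem \ref{thm:speed} we show that the same condition is forced if a Stein flow follows the Fisher-Rao trajectory at any speed, for any length of time.
\item In Theorem \ref{thm:kernel} we give a closed formula for a kernel with zero mismatch, under a product condition. The formula also yields a test for the Thorin class that is stated in terms of the density.
\item In Theorem \ref{thm:gauss} we classify the Gaussian exponential families on which one kernel serves for all initial and target densities. The full Gaussian family is excluded in every dimension, and so is the centered family when $d\ge2$.
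\end{itemize}
Section \ref{sec:setting} defines the mismatch. Sections \ref{sec:target}, \ref{sec:kernel} and \ref{sec:gauss} present the three contributions in turn, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection{Literature Survey}
\subsubsection{Stein Gradient Flows}
The geometry of \eqref{eq:Stein} is developed in \cite{Liu17,DNS}. Matrix-valued kernels and their change of variables rule come from \cite{WTBL}, and kernels that give exponential convergence are constructed in \cite{CSW}. Bilinear kernels match Gaussian moments and preserve Gaussian densities \cite{LW18,LGBP,SL}. The result closest to ours is the observation \eqref{eq:adaptive} of \cite{CHHRS}. We know of no earlier characterization of agreement between \eqref{eq:FR} and \eqref{eq:Stein} for a fixed kernel.

\subsubsection{Transport Along the Fisher-Rao Trajectory}
Particles can be moved along the trajectory of \eqref{eq:FR} by solving an elliptic equation at each time \cite{Reich}. The kernel Fisher-Rao flow \cite{MM} and Stein transport \cite{Nusken} replace this equation by a regularized linear system; see also \cite{ZM}. These methods invert an operator that depends on the current density. Our question is when a good choice of kernel can take the place of that inversion.

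\subsubsection{The Thorin Class}
The laws in question are the extended generalized gamma convolutions of Thorin \cite{Thorin}; see \cite{Bondesson,BMS}. Their description through Pick functions is classical \cite{Bondesson}, as is Loewner's description of Pick functions through divided differences \cite{Loewner,Simon}. We use both. Stein operators for generalized gamma convolutions are constructed in \cite{GMM}. What we add is that the Gram matrix of a Stein flow along the Fisher-Rao trajectory is a Loewner matrix, and that this is the only obstruction to a small mismatch.

\subsection{Notation}
For $f\in C^1$ we put $f[a,b]=(f(b)-f(a))/(b-a)$ and $f[a,a]=f'(a)$. For a function $j$ on $\R$ we put $\hat j(a)=\int e^{ax}j(x)\,\dd x$. Densities and their measures share a symbol, and $\#$ is the pushforward.

\section{Gradient Flows Along the Tempering Path}\label{sec:setting}

Throughout, $d\geq1$ and $\rho_0\neq\post$ are $C^\infty$, strictly positive probability densities on $\R^d$. We set $\nu=\rho_0+\post=(1+e^T)\rho_0$ and assume $T\in L^1(\nu)$, which says that the KL divergence is finite in both directions. For $a\in[0,1]$ define
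\[
Z(a)=\int e^{aT}\rho_0\,\dd\theta,\qquad \pi_a=\frac{e^{aT}\rho_0}{Z(a)},\qquad m(a)=\E_a[T],
\]
where $\E_a$ is expectation under $\pi_a$. Then $Z(0)=Z(1)=1$. The function $m$ is continuous on $[0,1]$ and analytic on $(0,1)$, where $m'(a)=\Var_{\pi_a}(T)>0$. The solution of \eqref{eq:FR} starting at $\rho_0$ is $\rho_t=\pi_{1-e^{-t}}$ \cite[Appendix B]{CHHRS}. We call $(\pi_a)$ the tempering path.

\begin{definition}[Admissible Kernel]
A kernel is \emph{admissible} if $K(\theta,\theta')=\Phi(\theta)^*\Phi(\theta')$, where the $\Phi(\theta)$ are linear maps from $\R^d$ to a separable real Hilbert space, measurable and locally bounded in $\theta$, and $\E_a\|\Phi\nabla T\|<\infty$ for $0<a<1$. We then write
\[
g_a=\E_a[\Phi\nabla T],\qquad v_a(\theta)=\Phi(\theta)^*g_a=\int K(\theta,\theta')\nabla T(\theta')\,\pi_a(\theta')\,\dd\theta'.
\]
\end{definition}

Every continuous positive semidefinite kernel has such a factorization. This covers scalar kernels $\kappa(\theta,\theta')\,\mathrm{Id}$ and the preconditioned kernels $\kappa(\theta,\theta')L(\theta)L(\theta')^T$ of \cite{CHHRS}.

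\begin{definition}[Mismatch]
Let $S_K(a)=-\pi_a^{-1}\nabla\cdot(\pi_av_a)$ be the element of $L^1(\nu)$, if there is one, such that
\begin{equation}\label{eq:weak}
\E_a[S_K(a)\,\phi]=\E_a[v_a\cdot\nabla\phi]
\end{equation}
for all $\phi\in C_c^\infty(\R^d)$ and for all $\phi=\chi(T)$ with $\chi\in C_c^\infty(\R)$. The \emph{mismatch} of $K$ is
\[
\err(K)=\sup_{0<a<1}\bigl\|S_K(a)-(T-m(a))\bigr\|_{L^1(\nu)},
\]
with $\err(K)=\infty$ if some $S_K(a)$ does not exist.
\end{definition}

To interpret this, note that $\nabla\log(\post/\pi_a)=(1-a)\nabla T$. At the density $\pi_a$, the value of $\partial_t\log\rho_t$ is therefore $(1-a)(T-m(a))$ for \eqref{eq:FR} and $(1-a)S_K(a)$ for \eqref{eq:Stein}. So $\err(K)=0$ means that the Fisher-Rao trajectory solves the Stein equation.

\begin{remark}\label{rem:setting}
The test functions $\chi(T)$ express a no-flux condition at infinity. If $\E_a[|v_a|/(1+|\theta|)]<\infty$, as for bounded and bilinear kernels, then \eqref{eq:weak} for $\chi(T)$ follows from the compactly supported case by a cutoff. The definitions are also invariant under a diffeomorphism $\varphi$, provided $\Phi$ is transformed by the rule $\tilde\Phi\circ\varphi=\Phi\,D\varphi^T$ of \cite{WTBL}.
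\end{remark}

\section{Choice of Targets}\label{sec:target}

\subsection{The Thorin Class}
\begin{definition}
A law on $\R$ is in the \emph{Thorin class} if it is infinitely divisible, with any drift and any Gaussian variance $\sigma^2\ge0$, and its L\'evy measure has the form
\begin{equation}\label{eq:levy}
\Pi(\dd x)=\frac{\dd x}{|x|}\int_{\{s:\,sx>0\}}e^{-sx}\,U(\dd s)
\end{equation}
for a positive measure $U$ on $\R\setminus\{0\}$.
\end{definition}
An atom of $U$ at $s$ corresponds to a gamma variable with rate $|s|$, multiplied by the sign of $s$. The Thorin class is the smallest class that contains these laws and is closed under convolution and weak limits. It includes the Gaussian, lognormal and logistic laws \cite{Bondesson,BMS}.

\subsection{The Characterization}
\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item The law of $T=\log(\post/\rho_0)$ under $\rho_0$ is in the Thorin class.
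\item The infimum of $\err(K)$ over all admissible kernels is zero.
\item The infimum of $\err(K)$ over the kernels $\sum_{i=1}^nF_i(\theta)F_i(\theta')^T$, with $n\geq1$ and $F_i\in C_c^\infty(\R^d;\R^d)$, is zero.
\end{enumerate}
\end{theorem}
Necessity is proved in Appendix \ref{app:nec} and sufficiency in Appendix \ref{app:suff}. Since the Thorin class is invariant under shifts, the criterion does not involve the normalization constant.

One might hope to avoid the condition by letting the Stein flow traverse the path on a schedule of its own. The next result rules this out.

\begin{theorem}\label{thm:speed}
Let $K$ be admissible, and let $a(t)\in(0,1)$ be a nonconstant $C^1$ function on an open interval. Suppose that $\pi_{a(t)}$ solves \eqref{eq:Stein}, that is,
\[
(1-a(t))\,S_K(a(t))=\dot a(t)\,\bigl(T-m(a(t))\bigr).
\]
Then $\dot a=c\,(1-a)$ for a constant $c>0$, and the law of $T$ under $\rho_0$ is in the Thorin class.
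\end{theorem}

The obstruction in both theorems comes from the following estimate.

\begin{proposition}\label{prop:gram}
Let $K$ be admissible and $a,b\in(0,1)$. Then
\[
\bigl|\langle g_a,g_b\rangle-m[a,b]\bigr|\le\gamma(a,b)\err(K),
\]
where $\gamma(a,b)^{-1}=|a-b|\,Z(b)$ for $a\ne b$ and $\gamma(a,a)^{-1}=\min\{a,1-a\}\,Z(a)$. Consequently, for all $a_1,\dots,a_n\in(0,1)$ and $c\in\R^n\setminus\{0\}$,
\begin{equation}\label{eq:certificate}
\err(K)\ \ge\ -\frac{\sum_{i,j}c_ic_j\,m[a_i,a_j]}{\sum_{i,j}|c_ic_j|\,\gamma(a_i,a_j)}.
\end{equation}
\end{proposition}
These two results are proved in Appendix \ref{app:nec}. The matrix $(m[a_i,a_j])$ involves only the mean and variance of $T$ at finitely many temperatures. One negative eigenvalue gives a positive lower bound on the mismatch of every kernel.

\begin{remark}
A nondegenerate infinitely divisible law has unbounded support. So if $\post/\rho_0$ is bounded above and below by positive constants, the mismatch is bounded away from zero. The same conclusion holds if
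\[
\bigl(\KL[\rho_0\Vert\post]+\KL[\post\Vert\rho_0]\bigr)^2>\Var_{\rho_0}(T)\,\Var_{\post}(T),
\]
as one sees from \eqref{eq:certificate} with $a_1$ near $0$ and $a_2$ near $1$.
\end{remark}

\section{Choice of Kernels}\label{sec:kernel}

\subsection{An Exact Kernel}
We now give a setting in which the infimum in Theorem \ref{thm:main} is attained. Let $I=(\inf T,\sup T)$.

\begin{condition}\label{cond}
There is a diffeomorphism $\varphi:\R^d\to I\times\R^{d-1}$ with first component $T$, such that $\varphi\#\rho_0$ is the product of a density $h$ on $I$ and a density on $\R^{d-1}$.
\end{condition}
For $d=1$ this only says that $T'$ never vanishes. Extend $h$ by zero outside $I$, and define a symmetric function on $I\times I$ by
\begin{equation}\label{eq:kappa}
\kappa_h(x,y)=\int_0^\infty(x-y+2r)\,\frac{h(x+r)\,h(y-r)}{h(x)\,h(y)}\,\dd r\qquad\text{for }x\ge y.
\end{equation}

\begin{theorem}\label{thm:kernel}
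Under Condition \ref{cond}, the following are equivalent.
\begin{enumerate}
\item The density $h$ is in the Thorin class.
\item The function $\kappa_h$ is positive semidefinite, in the sense that $\kappa_h(x,y)=\langle f(x),f(y)\rangle$ almost everywhere for a measurable map $f$ into a separable Hilbert space.
\item Some admissible kernel has $\err(K)=0$.
\end{enumerate}
In this case one may take, up to a null set,
\begin{equation}\label{eq:exactK}
K(\theta,\theta')=\kappa_h\bigl(T(\theta),T(\theta')\bigr)\,L(\theta)L(\theta')^T,\qquad L=(D\varphi)^{-1}.
\end{equation}
If $d=1$, every admissible kernel with zero mismatch equals \eqref{eq:exactK} almost everywhere.
\end{theorem}
The proof is in Appendix \ref{app:kernel}.

\subsection{Illustrative Examples}
Let $\theta$ range over an open interval, as Remark \ref{rem:setting} allows, and let $\post\propto e^{\beta\theta}\rho_0$. Then \eqref{eq:exactK} reduces to $K=\kappa_{\rho_0}$. Formula \eqref{eq:kappa} is unchanged by exponential tilting, so one kernel serves for the whole exponential family generated by $\rho_0$.
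\begin{enumerate}
\item \emph{Gaussian densities.} For $\rho_0=\N(\mu,\sigma^2)$ we get $K=\sigma^2$.
\item \emph{Gamma densities.} For $\rho_0\propto\theta^{p-1}e^{-\theta}$ on $(0,\infty)$ we get $K(x,y)=xy/p$.
\item \emph{Generalized inverse Gaussian densities.} For $\rho_0\propto\theta^{p-1}e^{-\theta-c/\theta}$ on $(0,\infty)$, with $c>0$, the substitution $w=xy/((x+r)(y-r))$ gives
\[
K(x,y)=\int_1^\infty\bigl(xe^{-c(w-1)/x}\bigr)\bigl(ye^{-c(w-1)/y}\bigr)\,w^{-p-1}\,\dd w.
\]
This kernel has infinite rank and is visibly positive semidefinite. Theorem \ref{thm:kernel} thus recovers Halgreen's result \cite{Halgreen} that these laws are in the Thorin class.
\end{enumerate}

\section{Gaussian Families}\label{sec:gauss}

For a single pair of Gaussians the criterion takes a simple form.

\begin{proposition}\label{prop:pair}
For $\rho_0=\N(\mu_0,C_0)$ and $\post=\N(\mu_1,C_1)$, the conditions of Theorem \ref{thm:main} hold if and only if $(C_1^{-1}-C_0^{-1})(\mu_1-\mu_0)=0$.
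\end{proposition}

As an example, take a linear inverse problem with forward matrix $G$, Gaussian prior, and Gaussian noise of covariance $\Gamma$. Then $C_1^{-1}-C_0^{-1}=G^T\Gamma^{-1}G$, and $\mu_1-\mu_0$ lies in the range of $C_0G^T$. The condition therefore holds only when the data leave the mean unchanged.

We next ask for one kernel that serves many pairs. A \emph{Gaussian exponential family} $\G$ is the set of all probability densities proportional to $e^{z}\rho_*$, where $\rho_*$ is a fixed Gaussian and $z$ ranges over a linear space of polynomials of degree at most two.

\begin{theorem}\label{thm:gauss}
For a Gaussian exponential family $\G$, the following are equivalent.
\begin{enumerate}
\item There are kernels $K_n$ such that, for all distinct $\rho_0,\post\in\G$, each $K_n$ is admissible and $\err(K_n)\to0$.
\item There is a kernel $K$ that is admissible with $\err(K)=0$ for all distinct $\rho_0,\post\in\G$.
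\item There are affine coordinates and a number $k\in\{0,\dots,d\}$ such that every member of $\G$ has the form
\[
\N(0,c_1)\otimes\dots\otimes\N(0,c_k)\otimes\N(\mu_{k+1},1)\otimes\dots\otimes\N(\mu_d,1).
\]
\end{enumerate}
In these coordinates one may take $K(\theta,\theta')=\operatorname{diag}\bigl(\tfrac12\theta_1\theta_1',\dots,\tfrac12\theta_k\theta_k',1,\dots,1\bigr)$.
\end{theorem}
Both results are proved in Appendix \ref{app:gauss}. In particular, no fixed kernel can replace \eqref{eq:adaptive}, even approximately. Centered Gaussians show that families meet an obstruction beyond that of Theorem \ref{thm:main}. Any two of them can be diagonalized together, and so have an exact kernel. Yet for $d\ge2$ no kernel serves them all.

\section{Conclusions}\label{sec:conclusion}

A Stein flow with a fixed kernel has a symmetric, positive semidefinite Gram matrix along the tempering path. If the flow follows the path, symmetry forces the Fisher-Rao schedule and positivity forces the Thorin class. Conversely, the Thorin condition allows an arbitrarily small mismatch in every dimension. Outside this class, and already for generic linear Gaussian inverse problems, the kernel has to change during the flow, as it does in \eqref{eq:adaptive}.

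We leave two questions open. First, the mismatch compares vector fields along the path. We have not estimated the distance between trajectories when it is positive, nor decided in general when its infimum is attained. Second, we have not classified the non-Gaussian exponential families with several parameters on which one kernel suffices.

\begin{thebibliography}{99}
\bibitem{BMS} O.~E. Barndorff-Nielsen, M.~Maejima and K.~Sato, Some classes of multivariate infinitely divisible distributions admitting stochastic integral representations, \emph{Bernoulli} 12 (2006).
\bibitem{Bondesson} L.~Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer, 1992.
\bibitem{CSW} J.~A. Carrillo, J.~Skrzeczkowski and J.~Warnett, The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method, arXiv:2412.10295.
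\bibitem{CHHRS} Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich and A.~M. Stuart, Sampling via gradient flows in the space of probability measures, arXiv:2310.03597.
\bibitem{DNS} A.~Duncan, N.~N\"usken and L.~Szpruch, On the geometry of Stein variational gradient descent, \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{GMM} L.~Gonin, E.~Masiello and V.~Maume-Deschamps, A kernel approach to multivariate generalized gammas convolutions, arXiv:2609.24681.
\bibitem{Halgreen} C.~Halgreen, Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions, \emph{Z. Wahrsch. Verw. Gebiete} 47 (1979).
\bibitem{Liu17} Q.~Liu, Stein variational gradient descent as gradient flow, \emph{NeurIPS}, 2017.
\bibitem{LW16} Q.~Liu and D.~Wang, Stein variational gradient descent: a general purpose Bayesian inference algorithm, \emph{NeurIPS}, 2016.
\bibitem{LW18} Q.~Liu and D.~Wang, Stein variational gradient descent as moment matching, \emph{NeurIPS}, 2018.
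\bibitem{LGBP} T.~Liu, P.~Ghosal, K.~Balasubramanian and N.~S. Pillai, Towards understanding the dynamics of Gaussian-Stein variational gradient descent, \emph{NeurIPS}, 2023.
\bibitem{Loewner} K.~L\"owner, \"Uber monotone Matrixfunktionen, \emph{Math. Z.} 38 (1934).
\bibitem{MM} A.~Maurais and Y.~Marzouk, Sampling in unit time with kernel Fisher-Rao flow, \emph{ICML}, 2024.
\bibitem{MT} T.~S. Motzkin and O.~Taussky, Pairs of matrices with property L, \emph{Trans. Amer. Math. Soc.} 73 (1952).
\bibitem{Nusken} N.~N\"usken, Stein transport for Bayesian inference, arXiv preprint, 2024.
\bibitem{Reich} S.~Reich, A dynamical systems framework for intermittent data assimilation, \emph{BIT} 51 (2011).
\bibitem{Sato} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{Simon} B.~Simon, \emph{Loewner's Theorem on Monotone Matrix Functions}, Springer, 2019.
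\bibitem{SL} V.~Stein and W.~Li, Towards understanding accelerated Stein variational gradient flow: analysis of generalized bilinear kernels for Gaussian target distributions, arXiv:2509.04008.
\bibitem{Thorin} O.~Thorin, An extension of the notion of a generalized $\Gamma$-convolution, \emph{Scand. Actuar. J.} (1978).
\bibitem{WTBL} D.~Wang, Z.~Tang, C.~Bajaj and Q.~Liu, Stein variational gradient descent with matrix-valued kernels, \emph{NeurIPS}, 2019.
\bibitem{ZM} J.-J. Zhu and A.~Mielke, Kernel approximation of Fisher-Rao gradient flows, arXiv preprint, 2024.
\end{thebibliography}

\appendix

\section{Necessity of the Thorin Condition}\label{app:nec}

\subsection{Preliminaries}
We use Loewner's theorem in the following form \cite{Loewner,Simon}. Let $f$ be real and $C^1$ on an open interval $J$, and suppose that all matrices $(f[a_i,a_j])$ with $a_i\in J$ are positive semidefinite. Then
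\begin{equation}\label{eq:pick}
f(a)=\beta+\sigma^2a+\int\Bigl(\frac1{s-a}-\frac{s}{1+s^2}\Bigr)U(\dd s),\qquad a\in J,
\end{equation}
where $\beta\in\R$, $\sigma\ge0$, and $U$ is a positive measure on $\R\setminus J$ with $\int(1+s^2)^{-1}U(\dd s)<\infty$.

The next lemma adapts the classical Pick function criterion \cite{Bondesson} to our setting.

\begin{lemma}\label{lem:thorin}
The following are equivalent.
\begin{enumerate}
\item[(a)] The law of $T$ under $\rho_0$ is in the Thorin class.
\item[(b)] For some $\sigma\ge0$ and some positive measure $U$ on $\R\setminus(0,1)$,
\begin{equation}\label{eq:rep}
m'(a)=\sigma^2+\int\frac{U(\dd s)}{(s-a)^2},\qquad 0<a<1.
\end{equation}
\item[(c)] The kernel $m[a,b]$ is positive semidefinite on some nonempty open interval $J\subset(0,1)$.
\end{enumerate}
In this case $\sigma$ and $U$ are the parameters of the law, $U([0,1])=0$, and
\begin{equation}\label{eq:Uint}
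\int\frac{U(\dd s)}{s(s-1)}<\infty,\qquad m[a,b]=\sigma^2+\int\frac{U(\dd s)}{(s-a)(s-b)}.
\end{equation}
\end{lemma}

\begin{proof}
Assume (b). Integrating \eqref{eq:rep}, and using $m(1)-m(0)<\infty$, we get $U(\{0,1\})=0$ and \eqref{eq:Uint}. This implies (c). Next define $\Pi$ by \eqref{eq:levy}. By Tonelli's theorem,
\begin{equation}\label{eq:second}
\int x^2e^{ax}\,\Pi(\dd x)=\int\!\!\int_{\{x:\,sx>0\}}|x|e^{(a-s)x}\,\dd x\,U(\dd s)=\int\frac{U(\dd s)}{(s-a)^2}.
\end{equation}
Integration over $a\in(0,1)$ gives $\int x(e^x-1)\Pi(\dd x)<\infty$, so $\Pi$ is a L\'evy measure with $\int_{|x|>1}|x|(1+e^x)\,\Pi(\dd x)<\infty$. The infinitely divisible law with parameters $\sigma^2,\Pi$ and mean $m(0)$ has cumulant function
\[
m(0)a+\tfrac12\sigma^2a^2+\int(e^{ax}-1-ax)\,\Pi(\dd x),\qquad 0\le a\le1,
\]
by \cite[Theorem 25.17]{Sato}. This function vanishes at $0$ and has derivative $m$, so it equals $\log Z$. Uniqueness of Laplace transforms gives (a).

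Assume (a). Since $Z$ is finite on $[0,1]$, the same theorem of \cite{Sato} gives $m'(a)=\sigma^2+\int x^2e^{ax}\Pi(\dd x)$ on $(0,1)$. The inner integral in \eqref{eq:second} is infinite for $0<s\le a$. Hence $U((0,1))=0$, and (b) follows.

Assume (c). Then $m$ has the form \eqref{eq:pick} on $J$. The function $Z'/Z$ is meromorphic in the strip $0<\operatorname{Re}a<1$, holomorphic near $(0,1)$, and real on $(0,1)$. By the identity theorem it equals the right side of \eqref{eq:pick} in the upper half of the strip. The Stieltjes inversion formula gives $U((0,1))=0$. So \eqref{eq:pick} holds on all of $(0,1)$, which is (b).
\end{proof}

\begin{lemma}\label{lem:gram}
Let $K$ be admissible, let $a,b\in(0,1)$, and suppose that $S_K(a)$ exists. Then
\[
(b-a)\langle g_a,g_b\rangle=\E_b[S_K(a)],\qquad \|g_a\|^2=\E_a[T\,S_K(a)].
\]
\end{lemma}

\begin{proof}
We have $v_a\cdot\nabla T=\langle g_a,\Phi\nabla T\rangle$. This function lies in $L^1(\pi_b)$ and has mean $\langle g_a,g_b\rangle$. From $e^{bT}/(1+e^T)\le e^{-\min\{b,1-b\}|T|}$ we also get
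\begin{equation}\label{eq:dom}
\pi_b\le\frac{\nu}{Z(b)},\qquad |T|\,\pi_a\le\frac{\nu}{\min\{a,1-a\}\,Z(a)}.
\end{equation}
Let $\zeta\in C_c^\infty(\R)$ equal $1$ near $0$. Taking $\chi(x)=\zeta(x/n)e^{(b-a)x}$ in \eqref{eq:weak} gives
\[
\E_b\bigl[\zeta(T/n)S_K(a)\bigr]=\E_b\Bigl[\bigl((b-a)\zeta(T/n)+n^{-1}\zeta'(T/n)\bigr)\,v_a\cdot\nabla T\Bigr].
\]
The first identity follows by dominated convergence. For the second, take $\chi(x)=x\zeta(x/n)$, whose derivative is uniformly bounded and tends to $1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gram} and of Necessity in Theorem \ref{thm:main}}
\begin{proof}
We may assume $\err(K)<\infty$. In Lemma \ref{lem:gram}, write $S_K(a)=T-m(a)+r$ with $\|r\|_{L^1(\nu)}\le\err(K)$. The term $T-m(a)$ contributes $m(b)-m(a)$ to the first identity and $m'(a)$ to the second. The contribution of $r$ is bounded by \eqref{eq:dom}. This proves the estimate, and \eqref{eq:certificate} follows from $\sum c_ic_j\langle g_{a_i},g_{a_j}\rangle\ge0$.

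In Theorem \ref{thm:main}, (3) clearly implies (2). Under (2), the bound \eqref{eq:certificate} shows that $m[a,b]$ is positive semidefinite, and Lemma \ref{lem:thorin} gives (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:speed}}
\begin{proof}
The range $J$ of $a(t)$ is an interval with nonempty interior. For $a\in J$ we have $S_K(a)=c(a)(T-m(a))$, where $c(a(t))=\dot a(t)/(1-a(t))$. Lemma \ref{lem:gram} gives
\[
\langle g_a,g_b\rangle=c(a)\,m[a,b],\qquad a,b\in J.
\]
The left side is symmetric, and $m[a,b]$ is symmetric and strictly positive. So $c$ is constant. Taking $a=b$ gives $c\ge0$, and $c\neq0$ because $a(t)$ is nonconstant. Thus $m[a,b]=c^{-1}\langle g_a,g_b\rangle$ is positive semidefinite on $J$, and Lemma \ref{lem:thorin} applies.
\end{proof}

\section{Sufficiency of the Thorin Condition}\label{app:suff}

\subsection{Preliminaries}\label{app:js}
Assume that the law of $T$ is in the Thorin class, with $\sigma$ and $U$ as in Lemma \ref{lem:thorin}. Since $T$ is nonconstant, either $\sigma>0$ or $\Pi$ is infinite and absolutely continuous. In both cases the law has a density $h$; see \cite[Theorem 27.7]{Sato} for the second case.

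Let $L^1_w$ be the $L^1$ space on $\R$ with weight $w(x)=1+e^x$. Let $\mathcal W$ be the space of locally absolutely continuous functions $j$ on $\R$ that vanish outside $I$ and have $j,j'\in L^1_w$. We give it the norm $\|j\|_{L^1_w}+\|j'\|_{L^1_w}$. By truncation and mollification, $C_c^\infty(I)$ is dense in $\mathcal W$.

For $s\notin[0,1]$ put
\[
e_s(x)=\operatorname{sgn}(s)\,e^{-sx}\,\mathbf 1_{\{sx>0\}},\qquad j_s=e_s*h.
\]
Each $j_s$ has constant sign. Since $e_s'+se_s=\delta_0$ and $\hat e_s(b)=1/(s-b)$, we have for $b\in[0,1]$
\begin{equation}\label{eq:js}
j_s'+sj_s=h,\qquad \hat j_s(b)=\frac{Z(b)}{s-b},\qquad \|j_s\|_{L^1_w}=\frac1{|s|}+\frac1{|s-1|}.
\end{equation}
If $U((1,\infty))>0$, the law has a nontrivial compound Poisson factor with positive jumps. Then $\sup I=\infty$, and so $j_s\in\mathcal W$ for all $s>1$. In the same way, $j_s\in\mathcal W$ for all $s<0$ if $U((-\infty,0))>0$. If $\sigma>0$, then $h$ has a Gaussian factor, so $I=\R$ and $h\in\mathcal W$.

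\subsection{Proof of Sufficiency in Theorem \ref{thm:main}}
\begin{proof}
We show that (1) implies (3). For $F\in C_c^\infty(\R^d;\R^d)$ and $a\in[0,1]$ define
\[
\A_aF=\frac{\nabla\cdot(\pi_aF)}{\pi_a}=\A_0F+aF\cdot\nabla T,\qquad \lambda_F(a)=\E_a[F\cdot\nabla T],
\]
and $S_F(a)=-\lambda_F(a)\A_aF$. The kernel $K=\sum_iF_i(\theta)F_i(\theta')^T$ is admissible and has $S_K=\sum_iS_{F_i}$. Let $\C$ be the closure of the set of these finite sums in $C([0,1];L^1(\nu))$. It is a closed convex cone. We must show that it contains $\tau(a)=T-m(a)$.

Let $P$ denote conditional expectation given $T$ under $\rho_0$. As $\nu/\rho_0$ is a function of $T$, the operator $P$ is a contractive projection on $L^1(\nu)$. Steps 1--3 reduce the problem to functions of $T$, and Step 4 solves the reduced problem.

\medskip\noindent\textbf{Step 1 (Lifting from the line).}
Let $j\in C_c^\infty(I)$ be supported in $[x_-,x_+]\subset I$. Choose smooth probability densities $\eta_-$ and $\eta_+$ with compact support in the open sets $\{T<x_-\}$ and $\{T>x_+\}$. Every function in $C_c^\infty(\R^d)$ with zero integral is the divergence of a smooth, compactly supported field. So there is $Y\in C_c^\infty(\R^d;\R^d)$ with $\nabla\cdot Y=\eta_--\eta_+$. Put $F=j(T)Y/\rho_0$. For $\chi\in C^\infty(\R)$ and a primitive $\Lambda$ of $\chi j$,
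\[
\int\chi(T)\,(F\cdot\nabla T)\,\rho_0\,\dd\theta=\int Y\cdot\nabla\Lambda(T)\,\dd\theta=\int\Lambda(T)(\eta_+-\eta_-)\,\dd\theta=\int\chi j\,\dd x.
\]
Regard $P(\cdot)$ as a function on $I$. This identity and one integration by parts give
\begin{equation}\label{eq:lift}
h\,P(F\cdot\nabla T)=j,\qquad h\,P(\A_aF)=j'+aj,\qquad \lambda_F(a)=\hat j(a)/Z(a).
\end{equation}
Since $j$ is arbitrary, $h>0$ almost everywhere on $I$.

The functions $\hat j/Z$ are dense in $C[0,1]$. Indeed, suppose that a signed measure $\omega$ on $[0,1]$ annihilates them. Then the entire function $x\mapsto\int e^{ax}Z(a)^{-1}\omega(\dd a)$ vanishes on $I$, and hence $\omega=0$.

\medskip\noindent\textbf{Step 2 (A dense subspace of $\ker P$).}
Let $\mathcal D$ consist of the $\eta\in C_c^\infty(\R^d)$ with $\int\chi(T)\eta\,\dd\theta=0$ for all $\chi\in C^\infty(\R)$. We claim that $\{\eta/\nu:\eta\in\mathcal D\}$ is dense in $\ker P$. By the Hahn--Banach theorem it suffices to prove the following: if $\psi\in L^\infty$ and $\int\psi\eta\,\dd\theta=0$ for all $\eta\in\mathcal D$, then $\psi$ is almost everywhere a function of $T$.

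By Sard's theorem the critical values of $T$ form a null set. The law of $T$ has a density and $\rho_0>0$, so the critical points form a null set too. Cover the remaining points by countably many charts $\Xi_k:J_k\times B_k\to\R^d$ with $T(\Xi_k(x,y))=x$. Here $J_k$ is an open interval and $B_k$ is a ball in $\R^{d-1}$, a single point if $d=1$.

Take $\alpha\in C_c^\infty(J_k\cap J_l)$, and take $\beta\in C_c^\infty(B_k)$ and $\tilde\beta\in C_c^\infty(B_l)$ with unit integrals. The density of $\Xi_k\#(\alpha\otimes\beta)-\Xi_l\#(\alpha\otimes\tilde\beta)$ lies in $\mathcal D$. Therefore
\[
\iiint\alpha(x)\beta(y)\tilde\beta(\tilde y)\,\bigl[\psi(\Xi_k(x,y))-\psi(\Xi_l(x,\tilde y))\bigr]\,\dd x\,\dd y\,\dd\tilde y=0.
\]
Test functions with unit integral span all test functions, so the bracket vanishes almost everywhere. The case $k=l$ shows that $\psi\circ\Xi_k$ is a function of $x$ alone. The general case shows that these functions agree on overlaps. This proves the claim.

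\medskip\noindent\textbf{Step 3 (The cone contains $C([0,1];\ker P)$).}
Call $F$ \emph{null} if $\lambda_F\equiv0$. If $F$ is null and $F_0$ is arbitrary, then
\[
S_{\varepsilon F_0-\varepsilon^{-1}F}(a)=\varepsilon^2S_{F_0}(a)+\lambda_{F_0}(a)\A_aF.
\]
Let $\varepsilon\to0$ and use the density statement of Step 1. We find that $a\mapsto q(a)\A_aF$ belongs to $\C$ for every null $F$ and every $q\in C[0,1]$.

Fix $a_0\in[0,1]$ and $\eta\in\mathcal D$. Then $\tilde\eta=\eta\pi_{a_0}/\nu$ is also in $\mathcal D$. It has zero integral, so $\tilde\eta=\nabla\cdot Y$ for some $Y\in C_c^\infty(\R^d;\R^d)$. The field $F=Y/\pi_{a_0}$ satisfies $\A_{a_0}F=\eta/\nu$. It is null: writing $\pi_a/\pi_{a_0}=\Lambda'(T)$, we have
\[
\lambda_F(a)=\int Y\cdot\nabla\Lambda(T)\,\dd\theta=-\int\Lambda(T)\,\tilde\eta\,\dd\theta=0.
\]

Now let $f\in C([0,1];\ker P)$ and $\varepsilon>0$. By Step 2 and continuity, for each $a_0$ there is a null field $F$ with $\|\A_aF-f(a)\|_{L^1(\nu)}<\varepsilon$ for all $a$ near $a_0$. A finite partition of unity $(q_i)$ on $[0,1]$ then gives an element $\sum_iq_i(a)\A_aF_i$ of $\C$ within $\varepsilon$ of $f$. Hence $f\in\C$. In particular, for every $F$,
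\[
PS_F=S_F+(PS_F-S_F)\in\C.
\]

\medskip\noindent\textbf{Step 4 (The problem on the line).}
The map $\chi(T)\mapsto\chi h$ identifies the range of $P$ isometrically with the functions in $L^1_w$ that vanish outside $I$. Under it, $\tau(a)$ becomes $(x-m(a))h(x)$. By \eqref{eq:lift} and Step 3, the cone $\C$ contains
\[
\Sigma_j(a)=-\frac{\hat j(a)}{Z(a)}\,(j'+aj)
\]
for all $j\in C_c^\infty(I)$. By continuity the same holds for all $j\in\mathcal W$. From \eqref{eq:js},
\[
\Sigma_{j_s}(a)=j_s-\frac{h}{s-a},\qquad \sup_a\|\Sigma_{j_s}(a)\|_{L^1_w}\le\frac{4}{\operatorname{dist}(s,[0,1])}.
\]
The map $s\mapsto\Sigma_{j_s}$ is continuous, and by \eqref{eq:Uint} it is Bochner integrable against $U$ on bounded sets. So for $R\ge2$,
\[
\tau_R=\sigma^2\Sigma_h+\int_{|s|\le R}\Sigma_{j_s}\,U(\dd s)\ \in\ \C.
\]
Here $\Sigma_h(a)=-(h'+ah)$, and the first term is omitted if $\sigma=0$.

It remains to show that $\tau_R\to\tau$. At $b\in(0,1)$, the Laplace transforms of $\tau(a)$, $\Sigma_h(a)$ and $\Sigma_{j_s}(a)$ are
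\[
Z(b)(m(b)-m(a)),\qquad Z(b)(b-a),\qquad Z(b)\Bigl(\frac1{s-b}-\frac1{s-a}\Bigr).
\]
Splitting $U$ at $|s|=R$, write $T$ in law as a sum $X+X'$ of independent variables. Here $X'$ is in the Thorin class, with measure $U|_{\{|s|>R\}}$ and no Gaussian part. Let $n(b)=\E[X'e^{bX'}]/\E[e^{bX'}]$. On $[0,1]$,
\[
0\le n'(b)=\int_{|s|>R}\frac{U(\dd s)}{(s-b)^2}\le\varepsilon_R:=\int_{|s|>R}\frac{U(\dd s)}{(|s|-1)^2},
\]
and $\varepsilon_R\to0$ by \eqref{eq:Uint}. By \eqref{eq:rep}, the Laplace transform of $\tau(a)-\tau_R(a)$ equals
\[
Z(b)\bigl(n(b)-n(a)\bigr)=\E\bigl[(X'-n(a))\,e^{b(X+X')}\bigr].
\]
So $\tau(a)-\tau_R(a)$ is the density of the signed measure $\E[X'-n(a);\,X+X'\in\dd x]$. For $b\in\{0,1\}$, the weight $e^{b(X+X')}$ defines a probability under which $X'$ has mean $n(b)$ and variance $n'(b)$. Hence, uniformly in $a\in[0,1]$,
\[
\|\tau(a)-\tau_R(a)\|_{L^1_w}\le\sum_{b\in\{0,1\}}\E\bigl[|X'-n(a)|\,e^{b(X+X')}\bigr]\le2\bigl(\sqrt{\varepsilon_R}+\varepsilon_R\bigr).
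\]
Since $\C$ is closed, $\tau\in\C$.
\end{proof}

\section{Proof for the Exact Kernel}\label{app:kernel}

\subsection{Proof of Theorem \ref{thm:kernel}}
\begin{proof}
By Remark \ref{rem:setting} we may work in the coordinates $\varphi$. Then $T$ is the first coordinate $x$, and $\pi_a$ is the product of $h_a=e^{ax}h/Z(a)$ and a fixed density. The density $h$ is smooth and positive on $I$. Theorem \ref{thm:main} shows that (3) implies (1).

\medskip\noindent\textbf{Step 1 (The transform of $\kappa_h$).}
Let $X,Y$ be independent with density $h$. Consider the measure on $\R^2$ that assigns to a function $\phi\geq0$ the value
\[
\E\Bigl[\mathbf 1_{\{X>Y\}}(X-Y)\int_0^{X-Y}\phi(X-r,Y+r)\,\dd r\Bigr].
\]
It is symmetric, as the substitution $r\mapsto X-Y-r$ shows. A change of variables shows that its density is $h(x)h(y)\kappa_h(x,y)$. Taking $\phi=e^{ax+by}$ with $a\ne b$ gives
\[
\E\Bigl[\mathbf 1_{\{X>Y\}}(X-Y)\frac{e^{aX+bY}-e^{aY+bX}}{a-b}\Bigr]=\frac{\E[(X-Y)e^{aX+bY}]}{a-b}.
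\]
For $a=b$ it gives $\frac12\E[(X-Y)^2e^{a(X+Y)}]$. In both cases,
\begin{equation}\label{eq:laplacekappa}
\iint\kappa_h(x,y)\,h_a(x)h_b(y)\,\dd x\,\dd y=m[a,b],\qquad a,b\in(0,1).
\end{equation}

Assume (2), and let $q=\sum c_ih_{a_i}$. Since $\kappa_h\ge0$, the integral in \eqref{eq:laplacekappa} converges absolutely. By dominated convergence,
\[
\sum_{i,j} c_ic_j\,m[a_i,a_j]=\lim_{n\to\infty}\Bigl\|\int_{\{\|f\|\le n\}}fq\,\dd x\Bigr\|^2\ge0.
\]
Lemma \ref{lem:thorin} now gives (1).

\medskip\noindent\textbf{Step 2 (A feature map).}
Assume (1) from now on, and let $j_s$ be as in Appendix \ref{app:js}. We claim that for each $b\in(0,1)$,
\begin{equation}\label{eq:jbound}
\Bigl(\int j_s(x)^2\,U(\dd s)\Bigr)^{1/2}\le C_b\,e^{-bx}.
\end{equation}
We have $e^{bx}j_s=Z(b)\,(e^{bx}e_s)*h_b$. The function $e^{bx}e_s$ is bounded by $1$ and has $L^1$ norm $1/|s-b|$. The first of these bounds proves the claim if $U$ is finite. If $U$ is infinite, choose $R$ with $U([-R,R])\ge2$. The characteristic function of $h_b$ has modulus at most
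\[
\exp\Bigl(-\frac12\int\log\Bigl(1+\frac{\xi^2}{(s-b)^2}\Bigr)U(\dd s)\Bigr)\le\Bigl(1+\frac{\xi^2}{(R+1)^2}\Bigr)^{-1},
\]
so $h_b$ is bounded. Then $|e^{bx}j_s|\le C/|s-b|$, and \eqref{eq:jbound} follows from \eqref{eq:rep}.

Define $f:I\to\R\oplus L^2(U)$ by $f(x)=\bigl(\sigma,\ s\mapsto j_s(x)/h(x)\bigr)$. It is locally bounded by \eqref{eq:jbound}. Using \eqref{eq:jbound} with $b$ on either side of $a$, we get $\int\|f\|h_a\,\dd x<\infty$ for $0<a<1$. By \eqref{eq:js}, $\int fh_a\,\dd x=(\sigma,\ s\mapsto(s-a)^{-1})$. Thus \eqref{eq:Uint} gives
\begin{equation}\label{eq:laplacef}
\iint\langle f(x),f(y)\rangle\,h_a(x)h_b(y)\,\dd x\,\dd y=m[a,b].
\end{equation}
Comparing with \eqref{eq:laplacekappa}, uniqueness of Laplace transforms gives (2).

\medskip\noindent\textbf{Step 3 (Exactness).}
Take $\Phi(\theta)u=f(T(\theta))\otimes u$. The resulting kernel is admissible by Step 2, and it is \eqref{eq:exactK} in the present coordinates. The field $v_a$ points along the first coordinate, with component $u_a(x)=\int\langle f(x),f(y)\rangle h_a(y)\,\dd y$.

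Extend $hu_a$ by zero to $\R$. By \eqref{eq:laplacef} its Laplace transform at $b\in(0,1)$ is $Z(b)m[a,b]$. The distribution $-(hu_a)'-ahu_a$ therefore has transform $Z(b)(m(b)-m(a))$, which is also the transform of $(x-m(a))h$. Hence
\[
-(h_au_a)'=(x-m(a))\,h_a\qquad\text{as distributions on }\R.
\]
By Fubini's theorem, \eqref{eq:weak} holds with $S_K(a)=T-m(a)$ for both kinds of test function. This proves (3).

\medskip\noindent\textbf{Step 4 (Uniqueness).}
Let $d=1$ and $\err(K)=0$. Proposition \ref{prop:gram} gives $\iint K(x,y)h_a(x)h_b(y)\,\dd x\,\dd y=m[a,b]$, and the integral converges absolutely by admissibility. Comparison with \eqref{eq:laplacekappa} gives $K=\kappa_h$ almost everywhere.
\end{proof}

\section{Proofs for Gaussian Families}\label{app:gauss}

\subsection{Proof of Proposition \ref{prop:pair}}
\begin{proof}
Choose affine coordinates in which $\rho_0=\N(0,\mathrm{Id})$ and $C_1$ is diagonal. Up to a constant, $T=\frac12\theta^TA\theta+\beta^T\theta$, where $A=\mathrm{Id}-C_1^{-1}=\operatorname{diag}(\lambda_i)$ with $\lambda_i<1$, and $\beta=C_1^{-1}\mu_1$. The condition in the proposition becomes $A\beta=0$. A Gaussian integral gives
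\[
m'(a)=\sum_{i=1}^d\Bigl(\frac{\lambda_i^2}{2(1-a\lambda_i)^2}+\frac{\beta_i^2}{(1-a\lambda_i)^3}\Bigr).
\]
If $A\beta=0$, this has the form \eqref{eq:rep} with $\sigma=|\beta|$ and $U=\frac12\sum_{\lambda_i\ne0}\delta_{1/\lambda_i}$. Otherwise $m'$ has a real pole of order three. That is incompatible with \eqref{eq:rep}, which implies $m'(x+iy)=O(y^{-2})$ as $y\downarrow0$ for each real $x$. Lemma \ref{lem:thorin} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
We use the theorem of Motzkin and Taussky \cite{MT}: if $A$ and $B$ are real symmetric matrices, and the eigenvalues of $xA+yB$ can be listed as linear functions of $(x,y)$, then $AB=BA$.

\begin{proof}
Assume (3), and take the stated kernel. Up to a constant,
\[
T=\sum_{i\le k}\tfrac12\alpha_i\theta_i^2+\sum_{i>k}\beta_i\theta_i.
\]
Let $c_i,\mu_i$ be the parameters of $\pi_a$. The components of $v_a$ are $\frac12\alpha_ic_i\theta_i$ for $i\le k$ and $\beta_i$ for $i>k$. Therefore
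\[
S_K(a)=\sum_{i\le k}\tfrac12\alpha_i(\theta_i^2-c_i)+\sum_{i>k}\beta_i(\theta_i-\mu_i)=T-m(a).
\]
With Remark \ref{rem:setting} this gives (2), and (2) clearly implies (1).

Now assume (1), and choose coordinates with $\rho_*=\N(0,\mathrm{Id})$. Let $W$ be the space of polynomials defining $\G$, modulo constants. Write $z(\theta)=\frac12\theta^TA_z\theta+\beta_z^T\theta$ for $z\in W$. The members of $\G$ are $\rho^z\propto e^z\rho_*$ with $z\in\Theta=\{z:A_z\prec\mathrm{Id}\}$. Proposition \ref{prop:pair}, applied to $(\rho_*,\rho^z)$, and homogeneity give
\begin{equation}\label{eq:Ab}
A_z\beta_z=0\qquad\text{for all }z\in W.
\end{equation}

It suffices to prove that the matrices $A_z$ commute. Indeed, a rotation then makes all of them diagonal, with entries $\lambda_i(z)$ linear in $z$. By \eqref{eq:Ab}, the product of the linear forms $\lambda_i(z)$ and $(\beta_z)_i$ vanishes identically. So for each $i$ one of the two forms is zero, which gives (3).

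To prove commutativity we may pass to a subspace and assume $\dim W=2$. By \eqref{eq:Ab},
\[
\Psi(z):=\log\int e^z\rho_*\,\dd\theta=-\tfrac12\log p(z)+\tfrac12|\beta_z|^2,\qquad p(z)=\det(\mathrm{Id}-A_z).
\]

\medskip\noindent\textbf{Step 1 (A limiting Gram identity).}
Let $\Phi_n$ be the feature map of $K_n$, and put $F_n(z)u=\E_{\rho^z}[\Phi_n\nabla u]$ for $z\in\Theta$ and $u\in W$. Suppose $z+au,z+bu\in\Theta$. Apply Proposition \ref{prop:gram} to the endpoints of a slightly longer segment in $\Theta$ with direction $u$. After rescaling the parameter, we find that $\langle F_n(z+au)u,F_n(z+bu)u\rangle$ tends to $m_{z,u}[a,b]$, where $m_{z,u}(a)=D\Psi(z+au)u$.

In particular, $\|F_n(z)u\|$ is bounded in $n$ for each $(z,u)$. By Tychonoff's theorem, the functions $\langle F_n(z)u,F_n(z')u'\rangle$ have a pointwise cluster point. It is positive semidefinite and bilinear in $(u,u')$. So there are a Hilbert space $H$ and linear maps $F(z):W\to H$ with
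\begin{equation}\label{eq:line}
\langle F(z+au)u,F(z+bu)u\rangle=m_{z,u}[a,b].
\end{equation}
Two special cases are
\begin{align}
\|F(z)u\|^2&=D^2\Psi(z)[u,u],\label{eq:diag}\\
\langle F(z)u,F(z')u\rangle&=\bigl(D\Psi(z')-D\Psi(z)\bigr)u\qquad\text{when }u=z'-z.\label{eq:chord}
\end{align}

\medskip\noindent\textbf{Step 2 ($F$ is rational).}
We work in a small square around $0\in W$, on which $F$ is bounded by \eqref{eq:diag}. For $u=z'-z$, the identity \eqref{eq:line} and the error bound for the trapezoidal rule give
\[
\|F(z')u-F(z)u\|^2=m_{z,u}'(0)+m_{z,u}'(1)-2m_{z,u}[0,1]=O(|u|^4).
\]
Let $\varepsilon=|z-z'|^{1/2}$ and $y=z+\varepsilon e$, where $e$ is a unit vector. Apply the last estimate to the pairs $(z,y)$ and $(z',y)$. Since $F$ is bounded and $|z-z'|=\varepsilon^2$, both $F(z)(y-z)$ and $F(z')(y-z)$ equal $F(y)(y-z)+O(\varepsilon^2)$. Hence $\|F(z)e-F(z')e\|=O(\varepsilon)$, and $F$ is continuous.

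Let $\omega=pF$. Writing $p(z+au)=p(z)\prod_{i=1}^d(1-a\ell_i)$, we have
\[
m_{z,u}[a,b]=|\beta_u|^2+\frac12\sum_{i=1}^d\frac{\ell_i^2}{(1-a\ell_i)(1-b\ell_i)}.
\]
Thus $\langle\omega(z+au)u,\omega(z+bu)u\rangle$ is a polynomial of degree at most $d$ in each of $a$ and $b$. The divided differences of order $N=d+1$ of $a\mapsto\omega(z+au)u$ then have zero norm. So $\partial_u^N(\omega u)=0$ in the sense of distributions, for every fixed $u$.

Let $\omega_1,\omega_2$ be the components of $\omega$ in a basis of $W$. We obtain
\[
\partial_1^N\omega_1=0,\qquad\partial_2^N\omega_2=0,\qquad(\partial_1+\partial_2)^N(\omega_1+\omega_2)=0.
\]
It follows that $\partial_2^N(\partial_1+\partial_2)^N\omega_1=0$. Every term in the expansion of $\partial_2^{2N}=((\partial_1+\partial_2)-\partial_1)^{2N}$ contains the factor $\partial_1^N$ or the factor $(\partial_1+\partial_2)^N$. Hence $\partial_2^{3N}\omega_1=0$, and $\omega_1$ is a polynomial with coefficients in $H$. The same holds for $\omega_2$.

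So $F=\omega/p$ extends to a rational map on $W$. Since $D\Psi$ is rational too, \eqref{eq:diag} and \eqref{eq:chord} remain true at all points of $W$ where $p\ne0$, including those outside $\Theta$.

\medskip\noindent\textbf{Step 3 (The poles lie on straight lines).}
Choose $z_0$ to maximize the number of distinct elements of $\operatorname{spec}(A_z)\cup\{0\}$. Near $z_0$ the eigenvalues of $A_z$ have constant multiplicities and are analytic. Each is either identically zero or nowhere zero. Let $\lambda(z)$ be a nonzero one, of multiplicity $n$, and extend it by $\lambda(cz)=c\lambda(z)$ for real $c\neq0$. Put $r=1-\lambda$ and $z_*=z_0/\lambda(z_0)$. On $\{r=0\}$ we have $Dr(z)z=-1$, so near $z_*$ this set is an analytic curve $\Gamma$.

Near $z_*$, the polynomial $p$ is $r^n$ times a nonvanishing analytic function. So $D\Psi+\frac n2Dr/r$ is analytic there. Let $E=rF$. By \eqref{eq:diag},
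\[
\|E(z)u\|^2=\tfrac n2\bigl(Dr(z)u\bigr)^2+O(|r(z)|).
\]
Thus $E$ is bounded. It is also an analytic map divided by a power of $r$, so it extends analytically across $\Gamma$. For $z\in\Gamma$, the map $E(z)$ vanishes on the kernel of $Dr(z)$. Hence
\[
E(z)u=(Dr(z)u)\,\xi(z),
\]
where $\xi(z)=-E(z)z$ is continuous and $\|\xi\|^2=n/2$.

Multiply \eqref{eq:chord} by $r(z)r(z')$ and let both points tend to $\Gamma$. The right side tends to zero, because $rD\Psi$ is bounded. Therefore, for $z,z'\in\Gamma$,
\[
\bigl(Dr(z)(z'-z)\bigr)\,\bigl(Dr(z')(z'-z)\bigr)\,\langle\xi(z),\xi(z')\rangle=0.
\]
If $\Gamma$ had nonzero curvature at $z$, all three factors would be nonzero for $z'\ne z$ close to $z$. So $\Gamma$ is straight. By homogeneity, $\lambda$ is linear near $z_0$.

Thus all eigenvalues of $A_z$ are linear near $z_0$. The resulting factorization of the characteristic polynomial is a polynomial identity, so it holds on all of $W$. By the Motzkin--Taussky theorem, the matrices $A_z$ commute.
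\end{proof}

\end{document}
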